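# Confidence sets for principal components of sparsely observed functional data with unknown mean and arbitrary correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence sets for an eigenfunction, based on $n$ jointly Gaussian curves with separable covariance, each measured with noise at $m\ge4$ random points. We assume a known design density, a bounded but unknown mean, one square integrable derivative and an eigengap. Nothing is assumed about the correlation matrix of the curves. In this setting, valid confidence sets for the mean, the eigenvalue or the covariance kernel cannot shrink uniformly, even at independent curves. For the eigenfunction we construct a set that is valid for every correlation matrix and shrinks whenever the mean squared correlation tends to zero.

Our main result is the optimal size of such a set when the curves happen to be independent or weakly correlated. Take a reference kernel of rank at least two with regularly decaying eigenvalues $\lambda_j$, and let $p=\#\{j:m\lambda_j\ge\lambda_1\}$. Over the kernels comparable to it, the optimal squared diameter has order
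$$n^{-1}+p^{-3/4}n^{-1/2}.$$
For finite rank this is $n^{-1/2}$ for every $m$, so the estimation rate $(nm)^{-4/5}$ of Paul and Peng is not attainable by such sets. If the mean is known, the exponent $3/4$ can be replaced by $1$.

## 1 Introduction

Functional principal components are often estimated from a few noisy measurements on each of many curves. The curves may be correlated, because they share a site, a period or a laboratory batch. When the source of the correlation is recorded, it can be modelled. When it is not, the analyst faces an unknown $n\times n$ correlation matrix, and it is unclear whether any statement about the accuracy of the components is justified.

We work with the Gaussian version of the model of Paul and Peng (2008). The data are the pairs $(T_{ij},Y_{ij})$, where
$$Y_{ij}=X_i(T_{ij})+\sigma\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le m. \tag{1}$$
The $T_{ij}$ are i.i.d. with density $g$ on $[0,1]$, the $\varepsilon_{ij}$ are i.i.d. $N(0,1)$, and curves, times and errors are independent. The curves are jointly Gaussian, with
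$$\mathbb EX_i=\mu,\qquad \operatorname{Cov}(X_i(s),X_j(t))=\rho_{ij}C(s,t),\qquad \rho_{ii}=1 .$$
Write $R=(\rho_{ij})$ and $\Delta(R)=n^{-2}\sum_{i,j}\rho_{ij}^2$. The target is the $\nu$-th eigenfunction $\psi_\nu(C)$, under the loss $\min_\pm\|\psi\pm\psi'\|_{L^2}^2$.

For smooth kernels of finite rank, under restrictions on $m$ and $\|R\|$, Theorem 4.2 of Paul and Peng gives a risk of order $\Delta(R)+(nm)^{-4/5}$. Their estimator does not use $R$, so it is accurate whenever the unknown number $\Delta(R)$ is small. Their analysis sets $\mu=0$ and regards an unknown smooth mean as a routine extension. We ask how far this result can be upgraded to an error bound computed from the data. Call a confidence set *honest* if it has the nominal coverage for all admissible $\mu$ and $C$ and for **every** correlation matrix $R$. How small can an honest set be when the correlation is in fact weak?

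Two lines of earlier work are relevant. The first concerns functional data. For independent curves, minimax rates for eigenfunctions were obtained by Hall, Müller and Wang (2006) and, for growing indices, by Yan and Yao (2026). Cai, Li and Hu (2026) develop inference across sampling regimes. For dependent curves, Rubín and Panaretos (2020) and Hu and Dette (2026) obtain convergence rates. These papers assume independence or a temporal or spatial structure.

The second line concerns a fully observed matrix normal sample. Efron (2009, 2010) stressed the role of the root mean square correlation, and the difficulty of separating correlation between rows from correlation between columns. Chen and Liu (2018) give an optimal test of independence under sparsity and bounded spectra. We know of no published confidence set for a principal component that is valid for all $R$ and shrinks, and of no lower bound on the size of one. The requirement of honesty comes from nonparametric inference (Li, 1989; Low, 1997; Robins and van der Vaart, 2006). A radius $n^{-1/4}$ appears there too, as a result of unknown bias. Here it already occurs for a process in a known two-dimensional space.

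Our procedure uses the fact that correlation distorts the shape of a Gaussian sample. With a known mean, the distortion shows in the kurtosis. With an unknown mean, the centred curves may have unequal variances, and this can cancel the effect on the kurtosis. The constraint $\rho_{ii}=1$ then forces a skewness in an unknown direction. The cost of searching for that direction produces the exponent $3/4$.

Under the conditions of Section 3, the contributions are as follows.

* We construct correlated curves that cannot be told apart from independent ones, although the eigenfunctions in the two models differ. This gives the lower bound $n^{-1}+p^{-3/4}n^{-1/2}$ for the squared diameter (Theorem 3.1).
* We give an honest set that attains this bound (Theorem 3.2). The reference kernel affects its size but not its validity. For any $R$ its squared diameter is $O_P(\Delta(R)^{1/2})$.
* We show that the order $\Delta(R)^{1/2}$ is optimal in the worst case, and that honest sets for the mean, the eigenvalue and the kernel do not shrink uniformly (Theorem 3.3).

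Section 2 describes the procedure and Section 3 states the results. Section 4 presents the construction and the main steps of the proofs. Section 5 discusses the assumptions. The appendices complete the proofs.

## 2 Method

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor and for the Hilbert–Schmidt norm. The operator norm is $\|\cdot\|$, and $\|\Phi\|_2=(\mathbb E|\Phi|^2)^{1/2}$. The symbol $\operatorname{avg}$ means $n^{-1}\sum_{i=1}^n$. Constants in $\lesssim$ may depend on the fixed quantities of Section 3, but not on $n,m,\mu,C$ or $R$.

### 2.1 Naive kurtosis approach

Fix *features* $f_1,\dots,f_p\in L^2[0,1]$ with Gram matrix $G$. Let
$$z_i=(\langle X_i,f_a\rangle)_{a\le p},\qquad x_i=z_i-\operatorname{avg}z_i,\qquad H=I-\mathbf 1\mathbf 1^T/n,\qquad d=\operatorname{tr}(HRH)/n\in[0,1].$$
For $d>0$, put $\tilde R=(\tilde\rho_{ij})=HRH/d$ and $\Sigma=d\operatorname{Cov}(z_1)$. Then $\operatorname{Cov}(x_i,x_j)=\tilde\rho_{ij}\Sigma$, $\operatorname{tr}\tilde R=n$ and $\tilde R\mathbf 1=0$. Define $t_l=\operatorname{tr}\Sigma^l$, $e=(\tilde\rho_{ii}-1)_{i\le n}$ and
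$$\tau=n^{-2}\sum_{i,j}\tilde\rho_{ij}^2,\qquad \tau_3=n^{-2}\sum_{i,j}\tilde\rho_{ij}^3,\qquad s=|e|^2/n,\qquad \gamma=e^T\tilde Re/n^2 .$$
We have $1/n\le\tau\le1$, and $\tau_3\ge0$ by the Schur product theorem. If $d=0$, all $x_i$ vanish and we set $d^2\tau=0$.

Consider the following polynomials in $\mathbf z=(z_1,\dots,z_n)$:
$$S=\operatorname{avg}x_ix_i^T,\qquad V=\operatorname{avg}|x_i|^2x_i,\qquad M=\operatorname{avg}x_i^{\otimes3},\qquad K=(\operatorname{tr}S)^2+2|S|^2-\operatorname{avg}|x_i|^4 .$$
Up to sign and standardization, $K$ and $|M|^2$ are the excess kurtosis and the skewness of Mardia (1970), and $V$ is the skewness vector of Móri, Rohatgi and Székely (1993).

**Proposition 2.1.** *If $d>0$, then $\mathbb ES=\Sigma$ and*
$$\mathbb E|S-\Sigma|^2=\tau(t_1^2+t_2),\qquad \mathbb EK=(2\tau-s)(t_1^2+2t_2), \tag{2}$$
$$\begin{aligned}\mathbb E|V|^2&=\gamma(t_1^3+4t_1t_2+4t_3)+\tau_3(2t_1t_2+4t_3),\\ \mathbb E|M|^2&=\gamma(3t_1t_2+6t_3)+\tau_3(t_1^3+3t_1t_2+2t_3),\end{aligned} \tag{3}$$
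$$d\,s^2\le4\gamma. \tag{4}$$

Thus the sample covariance estimates $dC$, with squared error of order $d^2\tau$. The unknown factor $d$ does not affect the eigenfunctions, so the task is to bound $d^2\tau$ from the data. By (2), the kurtosis would do this if $s$ were zero. Its mean carries no information when $s=2\tau$.

### 2.2 Modification using skewness

By (3) and (4), a large $s$ makes $|V|^2$ large. However, even at independence $|V|^2$ has order $p^2/n$, because of the term in $\tau_3$. Using it directly would give the rate $(np)^{-1/2}$. We remove the leading part of this term by means of $|M|^2$, and set
$$\Psi=(\operatorname{tr}S)^2|V|^2-2|S|^2|M|^2 .$$
For any rule $F$ that assigns a nonnegative size to a polynomial, define
$$\mathcal B[F]=\frac{F(K)}{p^2}+\Big(\frac{F(\Psi)}{p^5}\Big)^{1/2}+h+\frac{\sqrt h}{p},\qquad h=\frac{F(V)^2}{p^2}+\frac{F(M)^2}{p^3}. \tag{5}$$

**Proposition 2.2.** *If $t_1\gtrsim p$ and $t_2\lesssim p$, then $d^2\tau\lesssim\mathcal B[\|\cdot\|_2]$ for every $R$.*

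### 2.3 Estimation of the norms

Let $w_{ij}=Y_{ij}(f_a(T_{ij}))_{a\le p}/g(T_{ij})$ and $\mathbf w_j=(w_{1j},\dots,w_{nj})$. Given the curves, $\mathbf w_1,\dots,\mathbf w_m$ are i.i.d. with mean $\mathbf z$.

Let $\Phi(\mathbf z)$ be a polynomial of degree at most $m$, possibly tensor valued. Define $\widehat\Phi$ by replacing each $\mathbf z^{\otimes l}$ with the average of $\mathbf w_{j_1}\otimes\dots\otimes\mathbf w_{j_l}$ over distinct $j_1,\dots,j_l$. The error of this unbiased estimator is controlled by the derivatives of $\Phi$, so we estimate these as well:
$$N(\Phi)=\sum_{l\ge0}\|\nabla^l\Phi\|_2,\qquad \widehat N(\Phi)=\sum_{l\ge0}\big|\widehat{\nabla^l\Phi}\big| .$$

**Proposition 2.3.** *Assume A1–A3 below, $\|G\|\lesssim m$ and $\deg\Phi\le\min(m,10)$. Then $\mathbb E\widehat N(\Phi)\lesssim N(\Phi)$. For each $\epsilon>0$ there is $c_\epsilon$ such that, for every $R$,*
$$\mathbb P\{N(\Phi)\le c_\epsilon\widehat N(\Phi)\}\ge1-\epsilon .$$

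### 2.4 The confidence set

Let $\phi_0=1$ and $\phi_j(t)=\sqrt2\cos(\pi jt)$. Fix a reference kernel $C_0$ with eigenpairs $(\lambda_j,\psi_j)$, and let
$$p_m=\#\{j:m\lambda_j\ge\lambda_1\}.$$
This counts the components that stand above the noise in a single curve. We use three systems of features. The constants $L$ and $\delta$ are those of A2 below.

1. With $\phi_0,\dots,\phi_{J-1}$ and $J=\lceil(nm^2)^{1/4}\rceil$, let $\widehat C$ be the operator with matrix $\widehat S$.
2. With $\phi_0,\dots,\phi_{J_0-1}$, where $J_0$ is fixed and $L/(\pi J_0)^2\le\delta/2$, let $\widehat B_0=\widehat N(K)+\widehat N(V)$.
3. With $f_a=\psi_a/\sqrt{\lambda_a}$ for $a\le p=\min(p_m,n)$, let $\widehat B_1=\mathcal B[\widehat N]$ if $m\ge10$ and
$$\operatorname{tr}\widehat S\ge p/c_2,\qquad \widehat N(S)^2\le c_2p. \tag{6}$$
Otherwise let $\widehat B_1=\infty$.

All three systems satisfy $\|G\|\lesssim m$. Put
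$$\zeta_n=\frac1n+\frac1{m\sqrt n},\qquad \widehat r^{\,2}=c_3\{\min(\widehat B_0,\widehat B_1)+\zeta_n\}.$$
The set $\widehat{\mathcal S}$ consists of all unit eigenfunctions, for the $\nu$-th largest eigenvalue, of the positive semidefinite operators $C'$ with $|C'-\widehat C|\le\widehat r$.

## 3 Asymptotic properties

Fix $\nu\ge1$, $L,\delta>0$, $\kappa\ge2$, and $\alpha,\beta>0$ with $2\alpha+\beta<1$. The assumptions on the model are:

* **A1** The density $g$ is known, $0<c_0\le g\le c_1$, $\sigma\le L$ and $m\ge4$.
* **A2** $C$ belongs to the class $\Theta$ of kernels for which $Z\sim N(0,C)$ has paths in the Sobolev space $H^1$, with $\mathbb E\int(Z^2+Z'^2)\le L$, and whose $\nu$-th eigenvalue is at distance at least $\delta$ from its neighbours.
* **A3** $\mu$ belongs to $\mathcal M=\{\|\mu\|_{\mathbb B}\le L\}$, where $\mathbb B$ is a separable Banach space continuously embedded in $C[0,1]$.

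For the lower bounds, $\sigma>0$ is fixed and may be known, and the reference kernel satisfies:

* **B1** $C_0$ has rank at least two and satisfies A2 with strict inequalities.
* **B2** $m\sum_{j>p_m}\lambda_j\lesssim p_m$ for all $m$.
* **B3** $\mathbb E\|Z_{>q}\|_{\mathbb B}^2\lesssim1/(q+1)$ for all $q\ge0$, where $Z_{>q}$ is the part of $Z\sim N(0,C_0)$ along $\{\psi_j:j>q\}$.

Condition B2 is what we mean by regular decay. It holds for finite rank, for exponential decay and for $\lambda_j\asymp j^{-a}$, with $p_m\asymp1$, $\log m$ and $m^{1/a}$ respectively.

Condition B3 is automatic for $\mathbb B=C[0,1]$ (Appendix A). It also allows smooth means. For cosine eigenfunctions and $\lambda_j\asymp j^{-a}$, it holds with $\mathbb B=H^b$ when $a\ge2b+2$.

The size of a set will be measured over the classes
$$\Theta_0=\{C\in\Theta:\ \kappa^{-1}\langle f,C_0f\rangle\le\langle f,Cf\rangle\le\kappa\langle f,C_0f\rangle\ \text{ for } f\in\operatorname{span}(\psi_1,\dots,\psi_{p_m})\},$$
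$$\mathcal R_0=\{R:\ \|HRH\|\le\kappa,\ d\ge1/\kappa\}.$$
For suitable $\kappa$ and large $n$, the class $\mathcal R_0$ contains independence, any fixed equicorrelation in $[0,1)$, and any fixed stationary correlation with bounded spectral density.

Eigenfunctions are identified up to sign. A set is *honest* if its coverage is at least $1-\alpha$ for all $\mu\in\mathcal M$, $C\in\Theta$ and all $R$. Define
$$r_{n,m}=\frac1n+\frac1{p_m^{3/4}\sqrt n}.$$
The following statements hold for $n\ge n_0$. Neither $n_0$ nor the constants $c>0$ depend on $m$.

**Theorem 3.1.** *Assume A1–A3 and B1–B3, and fix $\Delta_0>0$. Suppose that $\mathcal S$ covers $\psi_\nu(C)$ with probability at least $1-\alpha$ whenever $\mu\in\mathcal M$, $C\in\Theta_0$ and $\Delta(R)\le\Delta_0$. Then*
$$\sup_{\mu\in\mathcal M,\ C\in\Theta_0}\mathbb P_{\mu,C,I}\{\operatorname{diam}^2\mathcal S\ge c\,r_{n,m}\}>\beta .$$

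**Theorem 3.2.** *Assume A1–A3 and $C_0\in\Theta$. For suitable $c_2,c_3$, the set $\widehat{\mathcal S}$ is honest. Moreover, for all $\mu\in\mathcal M$:*

*(i) $\mathbb P_{\mu,C,R}\{\operatorname{diam}^2\widehat{\mathcal S}>c\,\Delta(R)^{1/2}\}\le\beta$ for all $C\in\Theta$ and all $R$;*

*(ii) $\mathbb P_{\mu,C,R}\{\operatorname{diam}^2\widehat{\mathcal S}>c\,r_{n,m}\}\le\beta$ for all $C\in\Theta_0$ and $R\in\mathcal R_0$.*

Together the theorems identify $r_{n,m}$ as the optimal order, with no logarithmic gap.

For finite rank, the setting of Paul and Peng, the order is $n^{-1/2}$ however densely the curves are sampled. With bounded $m$ and smooth independent curves, an eigenfunction can be estimated to within $n^{-2/5}$, but the optimal honest set has diameter of order $n^{-1/4}$.

For infinite rank, further measurements do help, since each resolved component carries the same $R$. If $\lambda_j\asymp j^{-a}$, root-$n$ honest sets exist exactly when $m\gtrsim n^{2a/3}$. The familiar threshold for estimation with two derivatives is $m\asymp n^{1/4}$.

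The exponent $3/4$ is due to the unknown mean. If $\mu$ is known, the kurtosis alone gives an honest set whose squared diameter has order $n^{-1}+p_m^{-1}n^{-1/2}$ for $C\in\Theta_0$ and $\|R\|\le\kappa$ (Appendix C).

The last theorem shows that part (i) is sharp, and that the other usual targets behave differently.

**Theorem 3.3.** *Assume A1–A3 and B1–B3.*

*(i) Let $C_0$ have finite rank, and let $1/n\le\Delta_*\le1$. Every honest set for $\psi_\nu(C)$ satisfies $\mathbb P_{\mu,C,R}\{\operatorname{diam}^2\mathcal S\ge c\,\Delta_*^{1/2}\}>\beta$ for some $\mu\in\mathcal M$, $C\in\Theta$ and $R$ with $\Delta(R)\le\Delta_*$.*

*(ii) Every honest set for the $\nu$-th eigenvalue, or for $\mu$ or $C$ in $L^2$, satisfies $\mathbb P_{\mu,C_0,I}\{\operatorname{diam}\mathcal S\ge c\}>\beta$ for some $\mu\in\mathcal M$.*

## 4 Outline of the proofs of Theorems 3.1 and 3.2

### 4.1 Correlation hidden behind the mean

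Write $p=p_m$ and suppose that $p\le n^{2/3}$, since otherwise $r_{n,m}\asymp1/n$. Let $\theta=1/64$. We choose $\eta\le1/2$ small, then $A$ large, then $n_0$ large. Put
$$q=\lceil\sqrt p\rceil,\qquad k=\lceil Ap^{3/4}\sqrt n\rceil,\qquad\text{so that}\qquad \frac{np^{3/2}}{k^2}\le A^{-2},\quad \frac{np^3}{k^3}\le A^{-3}. \tag{7}$$
Take independent curves $Z,Z_0,\dots,Z_k,W_1,\dots,W_n\sim N(0,C_0)$ and independent vectors $u_1,\dots,u_n\sim N(0,I_k)$. Define
$$a(u)=\big(\eta^2+\theta-\theta|u|^2/k\big)_+^{1/2},\qquad \bar a=\mathbb Ea(u_1),\qquad \mu=\eta\sqrt q\,Z_{>q},$$
$$X_i=\mu+a(u_i)Z_0+\sqrt{\theta/k}\sum_{l=1}^ku_{il}Z_l+\sqrt{1-\theta}\,W_i. \tag{8}$$
Let $\mathbb P_1$ be the resulting law of the data (1).

Outside an event of probability $ne^{-ck}$, all $a(u_i)$ are positive. Given $\mu$ and such $u_i$, the curves follow our model with kernel $(1+\eta^2)C_0$, with $\rho_{ii}=1$, and with
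$$\rho_{ij}=\frac{a(u_i)a(u_j)+\theta\,u_i^Tu_j/k}{1+\eta^2},\qquad i\ne j .$$
Their $\nu$-th eigenfunction is $\psi_\nu$.

Let $\mathbb P_0$ be the law obtained by replacing $a(u_i)$ with $\bar a$ in (8). This time condition on $Z,Z_0,\dots,Z_k$. The curves are then **independent** and Gaussian, with mean and kernel
$$\mu_*=\mu+\bar aZ_0,\qquad C_*=(1-\theta)C_0+\frac\theta k\sum_{l=1}^kZ_l\otimes Z_l .$$
The $\nu$-th eigenfunction of $C_*$ differs from $\psi_\nu$ by about $k^{-1/2}$.

The loading $a(u_i)$ restores the unit diagonal, at the price of a small skewness along $Z_0$. The random mean $\mu$ prevents the observer from reading that direction off the sample mean.

**Proposition 4.1.** *For fixed $\eta$ and large $A$, the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $cA^{-1/2}+o(1)$ as $n\to\infty$, uniformly over $m$ with $p_m\le n^{2/3}$. The constant $c$ does not depend on $A$.*

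**Proof of Theorem 3.1.** Fix $\epsilon>0$ with $3\epsilon<1-2\alpha-\beta$. We first check that the parameters are admissible.

* For large $n$ we have $\mathbb Ea(u_1)^2\le4\eta^2$, and so $\bar a\le2\eta$. By B3, $\mathbb E\|\mu\|_{\mathbb B}^2+\mathbb E\|\mu_*\|_{\mathbb B}^2\lesssim\eta^2$.
* We have $\mathbb E\Delta(R)\lesssim\eta^4+1/k+1/n$, and $(1+\eta^2)C_0\in\Theta_0$ for small $\eta$.
* By B1 and the law of large numbers, $C_*\in\Theta$ with probability tending to one. Also $C_*\ge(1-\theta)C_0$. By G4 in Appendix A, $C_*\le(1+8\theta)C_0$ on the span of $\psi_1,\dots,\psi_p$, with probability tending to one. On these events $C_*\in\Theta_0$.

Next, take $j\ne\nu$ with $\lambda_j>0$. If $C'\in\Theta$ and $C'\psi'=\lambda'\psi'$, then
$$|\langle\psi_j,C'\psi_\nu\rangle|=|\langle\psi_j,(C'-\lambda')(\psi_\nu-\psi')\rangle|\le L\|\psi'-\psi_\nu\|_{L^2}. \tag{9}$$
The variable $\sqrt k\langle\psi_j,C_*\psi_\nu\rangle$ has a nondegenerate normal limit. We can therefore choose $\eta,A,c,n_0$ so that three statements hold.

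* Under $\mathbb P_1$, the parameters lie in the coverage class with probability at least $1-\epsilon$.
* The total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $\epsilon$.
* With probability at least $1-\epsilon$, $(\mu_*,C_*)\in\mathcal M\times\Theta_0$ and $\psi_\nu(C_*)$ is at distance at least $ck^{-1/2}$ from $\pm\psi_\nu$.

The first two give $\mathbb P_0(\psi_\nu\in\mathcal S)\ge1-\alpha-2\epsilon$. Now use coverage at $(\mu_*,C_*,I)$. With $\mathbb P_0$-probability at least $1-2\alpha-3\epsilon>\beta$, the third event occurs and $\mathcal S$ contains both eigenfunctions. Hence $\operatorname{diam}^2\mathcal S\ge c^2/k$ with probability greater than $\beta$ at some admissible $(\mu_*,C_*)$.

It remains to obtain the term $1/n$, for any $p$. Take $\mu=0$ and $R=I$, and compare $C_0$ with
$$C_0+c'\sqrt{\lambda_j\lambda_\nu/n}\,(\psi_j\otimes\psi_\nu+\psi_\nu\otimes\psi_j),$$
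which lies in $\Theta_0$ for large $n$. Even for fully observed curves, the Kullback–Leibler divergence is $-\frac n2\log(1-c'^2/n)$, which is small for small $c'$. By (9), the eigenfunctions are at distance $\gtrsim n^{-1/2}$. The same coverage argument applies. ∎

### 4.2 Coverage and diameter

The upper bound rests on two propositions, proved in Appendix C under the assumptions of Theorem 3.2.

**Proposition 4.2.** *For all $\mu\in\mathcal M$, $C\in\Theta$ and $R$, we have $\mathbb E|\widehat C-dC|^2\lesssim d^2\tau+\zeta_n$. Given $c_2$ and $\epsilon>0$, there is $c$ such that, for large $n$,*
$$\mathbb P\{d^2\tau\le c\min(\widehat B_0,\widehat B_1)\}\ge1-\epsilon .$$

**Proposition 4.3.** *If $d\ge1/\kappa$, then $\widehat B_0=O_P(\sqrt\tau)$ uniformly. Given $\epsilon>0$, for large $c_2$, $c$ and $n$, we have $\mathbb P\{\widehat B_1\le c\,r_{n,m}\}\ge1-\epsilon$ whenever $m\ge10$, $C\in\Theta_0$ and $R\in\mathcal R_0$.*

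**Proof of Theorem 3.2.** Choose $c_2$ by Proposition 4.3 with $\epsilon=\beta/2$. For large $c_3$, Proposition 4.2 and Markov's inequality give $|\widehat C-dC|\le\widehat r$ with probability at least $1-\alpha$. On this event $\psi_\nu(C)\in\widehat{\mathcal S}$, which proves honesty.

The perturbation bound of Appendix A gives
$$\operatorname{diam}\widehat{\mathcal S}\lesssim(\widehat r+|\widehat C-dC|)/(d\delta).$$
Part (i) is trivial if $\Delta(R)>1/4$. Otherwise $1-d=\mathbf 1^TR\mathbf 1/n^2\le\Delta(R)^{1/2}\le1/2$, so $\tau\le4\Delta(R)$. The bound on $\widehat B_0$ applies, and $\zeta_n\lesssim n^{-1/2}\le\Delta(R)^{1/2}$.

For (ii), note that $p_m\le mL/\lambda_1$, so $\zeta_n\lesssim r_{n,m}$. Also $\tau\le\kappa^2/n$ on $\mathcal R_0$. If $m\ge10$, use $\widehat B_1$. If $m<10$, then $r_{n,m}\asymp n^{-1/2}$ and $\widehat B_0$ suffices. ∎

## 5 Discussion

In the separable Gaussian model, eigenfunctions admit shrinking honest confidence sets, while the mean, the eigenvalues and the kernel do not. A factor shared equally by all curves is absorbed in the mean and rescales the apparent covariance, but it does not rotate it. A correlation pattern that does rotate it leaves a trace in the third or fourth moments, and $r_{n,m}$ measures how faint that trace can be.

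Equality of the marginal variances is essential. Set $a\equiv0$ and $\mu=0$ in (8), and keep $k$ fixed and large. Then $\mathbb P_0=\mathbb P_1$ exactly, and only the constraint $\rho_{ii}=1$ is violated. Without that constraint, no honest set can shrink uniformly. Our proofs also use joint Gaussianity throughout.

The procedure is meant to establish the rate. Its constants are conservative and its derivative tensors are large, so a practical version needs further work. Three other questions remain open. The first is whether the optimal size can be attained without a reference kernel. The second is the rate for mean classes so small that B3 fails. The third is the effect of an unknown design density.

## 6 Appendix

### Appendix A

#### Gaussian inequalities

We use the following known facts. All constants are free of the dimension.

* **G1** For a polynomial of bounded degree in a Gaussian vector, with values in a Euclidean space, all $L^r$ norms with $1\le r<\infty$ are equivalent (Janson, 1997, Chapter 5). In particular, $\|\Phi_1\otimes\Phi_2\|_2\lesssim\|\Phi_1\|_2\|\Phi_2\|_2$.
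* **G2** For a real polynomial of degree at most $l$ in a Gaussian vector, $\mathbb P(|\Phi|<\epsilon\|\Phi\|_2)\le c\,l\,\epsilon^{1/l}$ (Carbery and Wright, 2001).
* **G3** If $\mathbf z$ is Gaussian, then $\operatorname{Var}\Phi(\mathbf z)\le\mathbb E\langle\nabla\Phi,\operatorname{Cov}(\mathbf z)\nabla\Phi\rangle$ (Poincaré's inequality).
* **G4** Let $\Xi$ be a standard Gaussian matrix with $k$ columns, and let $Q\ge0$. Then $\|Q^{1/2}\Xi\|\le\sqrt{\operatorname{tr}Q}+\|Q\|^{1/2}(\sqrt k+x)$ with probability at least $1-e^{-x^2/2}$. This is the Chevet–Gordon inequality (Gordon, 1985) combined with Gaussian concentration.
* **G5** A nonnegative quadratic form $Q$ in centred Gaussian variables with $\mathbb EQ<1/2$ satisfies $\mathbb Ee^Q\le(1-2\mathbb EQ)^{-1/2}$. This follows by diagonalization.

#### Perturbation and approximation

Let $C',C''$ be compact and positive semidefinite, and let the $\nu$-th eigenvalue of $C''$ have gap $\delta''>0$. Then their $\nu$-th eigenfunctions are within $2^{3/2}\|C'-C''\|/\delta''$ of each other, up to sign (Bosq, 2000, Lemma 4.3).

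For $x\in H^1$ we have
$$\|x\|_\infty^2\le\|x\|_{L^2}^2+2\|x\|_{L^2}\|x'\|_{L^2},\qquad \sum_j(\pi j)^2\langle x,\phi_j\rangle^2=\|x'\|^2_{L^2}.$$
Under A2–A3, it follows that $C(t,t)\le2L$ and that each moment of $\|X_i\|_\infty$ is bounded. If $\Pi_J$ projects on $\phi_0,\dots,\phi_{J-1}$, then
$$\operatorname{tr}((I-\Pi_J)C)\le L/(\pi J)^2,\qquad |C-\Pi_JC\Pi_J|^2\le2L^2/(\pi J)^2. \tag{10}$$
In particular $\sum_{j>q}\lambda_j\le L/(\pi q)^2$. Since $\mathbb E\|Z_{>q}'\|_{L^2}^2\le L$, the bound on the supremum norm gives B3 for $\mathbb B=C[0,1]$.

### Appendix B

#### Proof of Proposition 2.1

Wick's formula gives $\operatorname{Var}\operatorname{tr}(QS)=2\tau\operatorname{tr}(Q\Sigma Q\Sigma)$ for symmetric $Q$. It also gives
$$\mathbb E|S|^2=t_2+\tau(t_1^2+t_2),\qquad \mathbb E\operatorname{avg}|x_i|^4=(1+s)(t_1^2+2t_2).$$
These identities imply (2).

The sixth moments involve nine pairings with one link between $x_i$ and $x_j$, and six pairings with three links:
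$$\mathbb E\big[|x_i|^2|x_j|^2x_i^Tx_j\big]=\tilde\rho_{ii}\tilde\rho_{jj}\tilde\rho_{ij}(t_1^3+4t_1t_2+4t_3)+\tilde\rho_{ij}^3(2t_1t_2+4t_3),$$
$$\mathbb E(x_i^Tx_j)^3=\tilde\rho_{ii}\tilde\rho_{jj}\tilde\rho_{ij}(3t_1t_2+6t_3)+\tilde\rho_{ij}^3(t_1^3+3t_1t_2+2t_3).$$
Averaging over $i,j$ and using $\tilde R\mathbf 1=0$ gives (3).

The unit diagonal of $R$ implies $de=-2HR\mathbf 1/n$. Since $He=e$ and $\mathbf 1^TR\mathbf 1\le n^2$, the Cauchy–Schwarz inequality for $R$ yields
$$d|e|^2=-2e^TR\mathbf 1/n\le2(e^TRe)^{1/2}=2n(d\gamma)^{1/2}.$$
This is (4). ∎

#### Proof of Proposition 2.2

Since $t_1^2\le pt_2$, we have $t_1\asymp p$. Let $h$ be as in (5) with $F=\|\cdot\|_2$, and put $\Psi_0=t_1^2|V|^2-2t_2|M|^2$. By (3),
$$\mathbb E\Psi_0=\gamma(t_1^5+4t_1^3t_2+4t_1^2t_3-6t_1t_2^2-12t_2t_3)+\tau_3(4t_1^2t_3-6t_1t_2^2-4t_2t_3). \tag{11}$$
As $t_3\le t_1t_2$, the right side is at least $t_1^5\gamma-cp^3(\gamma+\tau_3)$. By (3) again, $\gamma+\tau_3\lesssim h$. Hence
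$$\gamma\lesssim\|\Psi_0\|_2/p^5+h/p^2 .$$

The variance formula in the previous proof, together with (2) and G1, gives
$$\|(\operatorname{tr}S)^2-t_1^2\|_2\lesssim p^{3/2}\sqrt\tau,\qquad \big\||S|^2-t_2\big\|_2\lesssim p\sqrt\tau+p^2\tau. \tag{12}$$
For the second bound, write $|S|^2-t_2=2\operatorname{tr}(\Sigma(S-\Sigma))+|S-\Sigma|^2$ and use $t_4\le t_2^2$. By G1 and $\sqrt\tau/p\le\tau+p^{-2}$, we obtain
$$\|\Psi-\Psi_0\|_2\lesssim p^5h(\tau+p^{-2}). \tag{13}$$
Thus $\gamma\lesssim\|\Psi\|_2/p^5+h(\tau+p^{-2})$.

By (2) and (4), $\tau\le\|K\|_2/(2t_1^2)+\sqrt{\gamma/d}$. Substitute the bound on $\gamma$, and use $c\sqrt{h\tau/d}\le\tau/2+c^2h/(2d)$ to move $\tau$ to the left side. Multiplying by $d^2$ and using $d\le1$ proves the claim. ∎

#### Proof of Proposition 2.3

Given the curves, the covariance of $\mathbf w_j$ is block diagonal. Its $i$-th block is at most $\omega_iG$, where $\omega_i=(\|X_i\|_\infty^2+\sigma^2)/c_0$. Expanding around $\mathbf z$ gives Hoeffding's decomposition
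$$\widehat\Phi-\Phi=\sum_{l\ge1}\frac1{l!}\langle\nabla^l\Phi,U_l\rangle,$$
where $U_l$ is the average of $(\mathbf w_{j_1}-\mathbf z)\otimes\dots\otimes(\mathbf w_{j_l}-\mathbf z)$ over distinct indices. Terms with different index sets are conditionally orthogonal. Writing $\partial_i$ for the gradient in $z_i$, we get
$$\mathbb E(|\widehat\Phi-\Phi|^2\mid X)\lesssim\sum_{l\ge1}\Big(\frac{\|G\|}m\Big)^l\sum_{i_1,\dots,i_l}\omega_{i_1}\cdots\omega_{i_l}|\partial_{i_1}\cdots\partial_{i_l}\Phi|^2 .$$
The $\omega_i$ have bounded moments. Applying the Cauchy–Schwarz inequality and G1 to each term gives
$$\|\widehat\Phi-\Phi\|_2^2\lesssim\sum_{l\ge1}(\|G\|/m)^l\,\|\nabla^l\Phi\|_2^2. \tag{14}$$
Applied to each derivative of $\Phi$, this proves $\mathbb E\widehat N(\Phi)\lesssim N(\Phi)$.

For the other direction, apply G2 to $|\nabla^l\Phi|^2$, and apply (14) with Markov's inequality to $\nabla^l\Phi$. With probability at least $1-\epsilon$, simultaneously for all $l\le10$,
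$$\|\nabla^l\Phi\|_2\le c|\nabla^l\Phi|\le c\big|\widehat{\nabla^l\Phi}\big|+c'\sum_{l'>l}\|\nabla^{l'}\Phi\|_2 ,$$
where $c,c'$ depend on $\epsilon$. Downward induction on $l$ completes the proof. ∎

### Appendix C

#### Proof of Proposition 4.2

For any system of $p$ features, direct differentiation gives
$$\|\nabla S\|_2^2\lesssim\frac{pt_1}n,\qquad \|\nabla^2S\|_2^2\lesssim\frac{p^2}n,\qquad \|\nabla\operatorname{tr}S\|_2^2\lesssim\frac{t_1}n,\qquad \|\nabla^2\operatorname{tr}S\|_2^2\lesssim\frac pn. \tag{15}$$
The first system has $G=I$ and $t_1\le dL$. Hence (2), (10), (14) and (15) give
$$\mathbb E|\widehat C-dC|^2\lesssim d^2\tau+J^{-2}+\frac J{nm}+\frac{J^2}{nm^2}\lesssim d^2\tau+\zeta_n .$$

For the second claim we may assume $d>0$. In the second system, $t_1\ge d\delta/2$ by (10). So (2)–(4) give
$$d^2\tau\lesssim\|K\|_2+d^{3/2}\sqrt\gamma\lesssim\|K\|_2+\|V\|_2 .$$
By Proposition 2.3, $d^2\tau\le c\widehat B_0$ with probability at least $1-\epsilon/2$.

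For the third system, take a large constant $c_*$ and distinguish three cases.

* If $t_1<p/c_*$, then $\mathbb E|\operatorname{tr}\widehat S|\lesssim p/c_*+\sqrt{p/n}$ by (14) and (15). So (6) holds with probability at most $\epsilon/2$.
* If $t_2>c_*p$, then $N(S)^2\ge t_2>c_*p$. By Proposition 2.3, (6) again holds with probability at most $\epsilon/2$.
* Otherwise Propositions 2.2 and 2.3 apply.

Recall that $\widehat B_1=\infty$ when (6) fails or $m<10$. In every case, therefore, $d^2\tau\le c\widehat B_1$ with probability at least $1-\epsilon/2$. ∎

#### Proof of Proposition 4.3

Derivatives in $\mathbf z$ are obtained from derivatives in $(x_1,\dots,x_n)$ by applying the orthogonal projection $H\otimes I$ in each slot. If $d\ge1/\kappa$, then $|\tilde\rho_{ij}|\le4\kappa$, so $\tau_3\lesssim\tau$. Combining $\gamma\le s\|\tilde R\|/n$ with (4) gives
$$s\lesssim\|\tilde R\|/n\le\sqrt\tau,\qquad \gamma\lesssim\|\tilde R\|^2/n^2\le\tau. \tag{16}$$

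*The bound on $\widehat B_0$.* Here the number of features is fixed. By (2), (3) and (16), $\|V\|_2+|\mathbb EK|\lesssim\sqrt\tau$. Wick's formula gives $|\operatorname{Cov}(|x_i|^4,|x_j|^4)|\lesssim\tilde\rho_{ij}^2$. With (2) and G1, this yields $\operatorname{Var}K\lesssim\tau$.

For an average over $i$ of a fixed polynomial in $x_i$, every derivative of positive order has $L^2$ norm $O(n^{-1/2})$. By the product rule and G1, the same holds for $K$. Hence $N(K)+N(V)\lesssim\sqrt\tau$, and Proposition 2.3 applies.

*Moment bounds for the third system.* Let $C\in\Theta_0$ and $R\in\mathcal R_0$. The eigenvalues of $\Sigma$ are of order one, $\|\tilde R\|\lesssim1$ and $p\le n$. By (3) and (16),
$$\tau+\tau_3+s\lesssim1/n,\qquad \gamma\lesssim1/n^2,\qquad \|V\|_2^2\lesssim p^2/n,\qquad \|M\|_2^2\lesssim p^3/n. \tag{17}$$
By G4, each moment of $\|S\|$ is bounded. Also,
$$\mathbb E\operatorname{avg}(|x_i|^2-\operatorname{tr}S)^2\le\operatorname{avg}\mathbb E(|x_i|^2-t_1)^2\lesssim p+p^2s\lesssim p. \tag{18}$$
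Our polynomials are translation invariant, so their gradients lie in the range of $H\otimes I$. Thus G3 gives $\operatorname{Var}\Phi\lesssim\mathbb E|\nabla\Phi|^2$. We use this three times.

First, up to centring over $i$,
$$\partial_iK=\tfrac4n\{(\operatorname{tr}S-|x_i|^2)x_i+2Sx_i\}.$$
By (18) and G1, $\operatorname{Var}K\lesssim p^2/n$. With (2),
$$\|K\|_2/p^2\lesssim1/n+1/(p\sqrt n). \tag{19}$$

Second, $\partial_i|V|^2=2J_iV/n$, where $J_i=(|x_i|^2-\operatorname{tr}S)I+2(x_ix_i^T-S)$. For any constant $c$,
$$\|\operatorname{avg}J_i^2\|\lesssim\operatorname{avg}(|x_i|^2-\operatorname{tr}S)^2+cp\|S\|+\operatorname{avg}|x_i|^4\mathbf 1\{|x_i|^2>cp\}.$$
For large $c$, the right side has $L^2$ norm $O(p)$, by (18), G1 and the chi-square tail bound. Therefore $\operatorname{Var}|V|^2\lesssim(p/n)(p^2/n)=p^3/n^2$.

Third, $\big|\nabla|M|^2\big|^2\le36n^{-1}|M|^2\operatorname{avg}|x_i|^4$. Therefore $\operatorname{Var}|M|^2\lesssim p^5/n^2$.

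It follows that $\Psi_0$ has standard deviation $O(p^{7/2}/n)$. By (11) and (17), $|\mathbb E\Psi_0|\lesssim p^5/n^2+p^3/n$. With (13), we get
$$\|\Psi\|_2/p^5\lesssim n^{-2}+p^{-3/2}n^{-1}. \tag{20}$$

*Passing from $\|\cdot\|_2$ to $N$.* Let $\Phi$ be one of $K,V,M,\Psi$. Let $\mathbf z'\sim N(0,I_n\otimes\operatorname{Cov}(z_1))$ be independent of $\mathbf z$. For $y\in[0,1]$, the matrix $(R+y^2I)/(1+y^2)$ lies in $\mathcal R_0$. Since $\Phi$ is homogeneous and translation invariant, the bounds (17), (19) and (20) also hold for
$$\Phi(\mathbf z+y\mathbf z')=\sum_l\frac{y^l}{l!}\langle\nabla^l\Phi(\mathbf z),\mathbf z'^{\otimes l}\rangle .$$
Interpolation at eleven fixed values of $y$ gives the same bound for each coefficient. Projecting on the $l$-th Wiener chaos of $\mathbf z'$ gives
$$\|\langle\nabla^l\Phi,\mathbf z'^{\otimes l}\rangle\|_2^2\ge l!\,\kappa^{-l}\|\nabla^l\Phi\|_2^2 .$$
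So $N(\Phi)$ obeys the bound found for $\|\Phi\|_2$, and $\mathcal B[N]\lesssim r_{n,m}$. By Proposition 2.3, $\mathcal B[\widehat N]=O_P(r_{n,m})$.

Finally, $t_1\ge p/\kappa^2$. By (2), (14) and (15), $\mathbb E(\operatorname{tr}\widehat S-t_1)^2\lesssim p/n$ and $N(S)^2\lesssim p$. Thus (6) holds with probability at least $1-\epsilon/2$ for large $c_2$ and $n$. ∎

#### Known mean

Subtract $\mu$ from the data and replace $H$ by $I$. Then $d=1$ and $s=0$, and (2) remains valid. Hence $\tau\le\|K\|_2/(2t_1^2)$, and we may use $\widehat N(K)/p^2$ in place of $\min(\widehat B_0,\widehat B_1)$ when (6) holds, and $\infty$ otherwise. The proofs of Proposition 4.2, of (19) and of its extension to $N(K)$ are unchanged. They give the squared diameter $n^{-1}+p_m^{-1}n^{-1/2}$ stated in Section 3.

### Appendix D: Proof of Proposition 4.1

We use a truncated second moment argument, as in Ingster and Suslina (2003). Constants may depend on $\eta$ but not on $A$.

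Put $\tilde a=a-\bar a$. We have $0\le a\le1$ and $|a(u)-\eta|\le(\theta/\eta)\,\big||u|^2/k-1\big|$. The chi-square tail bound then gives $\mathbb P(|a-\eta|>x)\le2e^{-ckx^2}$ for all $x>0$. Hence
$$\mathbb E\tilde a^{2r}\le r!\,(c/k)^r,\qquad r\ge1. \tag{21}$$

#### The likelihood ratio of one curve

**Lemma D.1.** *Let $u\sim N(0,I_k)$ and $y\sim N(0,I_m)$ be jointly Gaussian. Suppose that $B=\operatorname{Cov}(y,u)\operatorname{Cov}(y,u)^T$ satisfies $\|B\|\le1/4$. For $b\in\mathbb R^m$, let $\ell_b$ be the density of $y+\tilde a(u)b$ relative to $N(0,I_m)$. Put $D=1+\operatorname{tr}B+|b|^2+|b'|^2$. If $D/k$ is below a small constant, then*
$$\mathbb E\,\ell_b(y)\ell_{b'}(y)\le1+c\,\frac{D(1+|b^Tb'|)}{k^2}+c\,\frac{D^3}{k^3}.$$

**Proof.** For power series in $v\in\mathbb R^m$, use the Bargmann (1961) inner product $\langle F,F'\rangle_*=\sum_{\mathbf j}\mathbf j!\,F_{\mathbf j}F'_{\mathbf j}$, where $\mathbf j$ runs over multi-indices. Let
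$$F_b(v)=\mathbb E\exp\{v^T(y+\tilde a(u)b)-|v|^2/2\}.$$
Parseval's identity for Hermite polynomials gives $\mathbb E\ell_b\ell_{b'}=\langle F_b,F_{b'}\rangle_*$ whenever both norms are finite.

Tilting by $\exp(v^Ty-|v|^2/2)$ makes $|u|^2$ a noncentral chi-square variable with parameter $w=v^TBv$. Its density relative to the central law has the classical expansion (Tiku, 1965)
$$\sum_{l\ge0}\frac{(w/2)^l}{\sqrt{l!\,(k/2)_l}}\,\pi_l(|u|^2).$$
Here $(x)_l$ is the rising factorial, and the $\pi_l$ are the orthonormal Laguerre polynomials for $\chi^2_k$, with positive leading coefficients. Since $\tilde a$ is bounded and depends only on $|u|^2$,
$$F_b(v)=\sum_{r,l\ge0}c_{rl}\,(b^Tv)^r(w/2)^l,\qquad c_{rl}=\frac{\mathbb E[\tilde a^r\pi_l]}{r!\sqrt{l!\,(k/2)_l}}. \tag{22}$$
We have $c_{00}=1$, $c_{10}=0$, and $c_{0l}=0$ for $l\ge1$.

We need three facts about the norm. First, $\|(b^Tv)^r\|_*^2=r!\,|b|^{2r}$.

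Second, diagonalizing $B$ gives
$$\sum_l\frac{\|(w/2)^l\|_*^2}{l!^2}\,x^l=\det(I-xB^2)^{-1/2}=\exp\Big(\sum_{j\ge1}\frac{x^j\operatorname{tr}B^{2j}}{2j}\Big).$$
Since $\operatorname{tr}B^{2j}\le4D\cdot16^{-j}$, the coefficients are dominated by those of $(1-x/16)^{-2D}$. Thus $\|(w/2)^l\|_*^2\le l!\,16^{-l}(2D)_l$.

Third, for homogeneous polynomials of degrees $r$ and $r'$,
$$\|FF'\|_*^2\le\tbinom{r+r'}r\|F\|_*^2\|F'\|_*^2\le2^{r+r'}\|F\|_*^2\|F'\|_*^2,$$
because symmetrizing a tensor does not increase its norm.

By these facts and (21), the $(r,l)$ term of (22) has squared norm at most
$$\Big(\frac{cD}k\Big)^r4^{-l}\frac{(2D)_l}{(k/2)_l}\le4^{-l}\Big(\frac{c'D}k\Big)^{r+\min(l,2)}.$$
If $r\ge1$ and the degree $r+2l$ is at least four, then $r+\min(l,2)\ge3$. So the part of $F_b$ of degree at least four has norm $O((D/k)^{3/2})$. Different degrees are orthogonal, so these parts contribute $O(D^3/k^3)$ to $\langle F_b,F_{b'}\rangle_*$.

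The remaining coefficients satisfy $|c_{20}|+|c_{11}|\lesssim1/k$ and $|c_{30}|\lesssim k^{-3/2}$. The relevant inner products are
$$\langle(b^Tv)^r,(b'^Tv)^r\rangle_*=r!\,(b^Tb')^r,\qquad \langle(b^Tv)w,(b'^Tv)^3\rangle_*=6\,(b^Tb')\,b'^TBb',$$
$$\langle(b^Tv)w,(b'^Tv)w\rangle_*=2\,(b^Tb')\operatorname{tr}B^2+4\,b^TB^2b'.$$
Each resulting term is bounded by a multiple of $D(1+|b^Tb'|)/k^2$ or of $D^3/k^3$. ∎

#### Conditioning and truncation

Reveal $\mathcal F=(\mu_*,Z_1,\dots,Z_k,(T_{ij}))$ to the observer. It has the same law in both models, and revealing it can only increase the total variation distance. Let
$$C_i=(C_0(T_{ij},T_{ij'}))_{j,j'},\qquad E_i=\sqrt{\theta/k}\,(Z_l(T_{ij}))_{j\le m,\,1\le l\le k},$$
$$\Sigma_i^0=(1-\theta)C_i+\sigma^2I,\qquad \Sigma_i=\Sigma_i^0+E_iE_i^T .$$
Subtract $\mu_*$ from the $i$-th data vector and multiply by $\Sigma_i^{-1/2}$. Under $\mathbb P_0$, given $\mathcal F$, the results are independent standard Gaussian vectors. Under $\mathbb P_1$, given $(\mathcal F,Z_0)$, they are independent with the densities $\ell_{i,b_i}$ of Lemma D.1, where
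$$B_i=\Sigma_i^{-1/2}E_iE_i^T\Sigma_i^{-1/2},\qquad b_i=\Sigma_i^{-1/2}(Z_0(T_{ij}))_{j\le m}.$$

Let $N_i=\operatorname{tr}(C_i(\Sigma_i^0)^{-1})$. Separating the first $p$ components of $C_0$ and using Weyl's inequality gives
$$N_i\le2p+\sigma^{-2}\sum_{j\le m}\sum_{l>p}\lambda_l\psi_l(T_{ij})^2 .$$
The summands in $j$ are independent and bounded, and their total mean is $O(p)$ by B2. Hence $\mathbb EN_i^3\lesssim p^3$. Given the design, $\operatorname{tr}B_i$ and $|b_i|^2$ are bounded by nonnegative Gaussian quadratic forms with means at most $N_i$. Therefore
$$\mathbb E(1+\operatorname{tr}B_i+|b_i|^2)^3\lesssim p^3. \tag{23}$$
If $N_i\le k$, then G4 with $x=\sqrt k$ gives
$$\|B_i\|\le\|(\Sigma_i^0)^{-1/2}E_i\|^2\le\theta(1+2\sqrt2)^2<1/4$$
with conditional probability at least $1-e^{-k/2}$. By (7), $\mathbb P(\max_iN_i>k)\lesssim A^{-3}$.

Write $Z_0=\sum_j\sqrt{\lambda_j}\,\xi_j\psi_j$, the sum being over $\lambda_j>0$. Let $\xi'$ be a conditionally independent copy of $\xi$ given $\mathcal F$, and define $b_i'$ from $\xi'$. Then $b_i^Tb_i'=\xi^T\Omega_i\xi'$, where $\Omega_i\ge0$ depends only on the design and $Z_1,\dots,Z_k$. It satisfies $\|\Omega_i\|\le2$ and $\operatorname{tr}\Omega_i\le N_i$.

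After integrating over $\mu_*$, the pairs $(\xi_j,\xi_j')$ are independent standard bivariate normal vectors, and they are independent of the design and of $Z_1,\dots,Z_k$. Their correlations are
$$\Gamma_j=1\quad(j\le q),\qquad \Gamma_j=\frac{\bar a^2}{\bar a^2+\eta^2q}\le\frac4q\quad(j>q).$$
This is where the random mean is used. With $\Gamma=\operatorname{diag}(\Gamma_j)$, we can write $\xi=\Gamma\xi'+\xi''$, where $\xi''$ is independent of $\xi'$ and has covariance at most $I$.

Given $\Omega_i$, the variable $\xi^T\Gamma\Omega_i\xi$ has mean between $0$ and $2q+4N_i/q$, and variance at most $4N_i$. Since $q\asymp\sqrt p$,
$$\mathbb E(\xi^T\Gamma\Omega_i\xi)^2\lesssim p. \tag{24}$$
Let $\mathcal G$ be the event that
$$\max_i\|B_i\|\le\tfrac14,\qquad \sum_i(1+\operatorname{tr}B_i+|b_i|^2)^3\le Anp^3,\qquad \sum_i(\xi^T\Gamma\Omega_i\xi)^2\le Anp .$$
Let $\mathcal G'$ be the same event for $\xi'$. The bound on $\|B_i\|$, with (23) and (24), gives $\mathbb P(\mathcal G^c)\le c/A+o(1)$.

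#### The second moment

Define the truncated likelihood ratio
$$\mathcal L=\int\mathbf 1_{\mathcal G}\prod_i\ell_{i,b_i}\;d\mathbb P(\xi\mid\mathcal F).$$
Let $D_i=1+\operatorname{tr}B_i+|b_i|^2+|b_i'|^2$. On $\mathcal G\cap\mathcal G'$, Hölder's inequality gives $\sum_iD_i^l\le n(2A^{1/3}p)^l$ for $l=1,2,3$. In particular, $\max_iD_i\le2A^{-2/3}k$ by (7). So Lemma D.1 applies to every curve when $A$ is large.

Put $Q=\sum_i(\xi''^T\Omega_i\xi')^2$. On $\mathcal G'$ we have $\sum_i(b_i^Tb_i')^2\le2Anp+2Q$. By the Cauchy–Schwarz inequality and (7), on $\mathcal G\cap\mathcal G'$,
$$\sum_i\Big\{\frac{D_i(1+|b_i^Tb_i'|)}{k^2}+\frac{D_i^3}{k^3}\Big\}\lesssim\frac{A^{1/3}p\sqrt n}{k^2}\sqrt{Anp+Q}+A^{-2}\lesssim\frac1A\Big(1+\frac Q{Anp}\Big).$$
Consequently
$$\mathbb E_0\mathcal L^2\le\mathbb E\Big[\mathbf 1_{\mathcal G'}\exp\Big\{\frac cA\Big(1+\frac Q{Anp}\Big)\Big\}\Big].$$
Condition on $\xi'$, the design and $Z_1,\dots,Z_k$. Then $Q$ is a nonnegative quadratic form in $\xi''$. On $\mathcal G'$ its mean is at most $2\sum_i|b_i'|^2\le2Anp$. So G5 gives $\mathbb E_0\mathcal L^2\le1+c/A$.

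Also $\mathbb E_0\mathcal L=\mathbb P(\mathcal G)$, and hence $\mathbb E_0(\mathcal L-1)^2\le c/A+o(1)$. The full likelihood ratio differs from $\mathcal L$ by $\mathbb P(\mathcal G^c)$ in $L^1(\mathbb P_0)$. The total variation distance is therefore at most $cA^{-1/2}+o(1)$. ∎

### Appendix E: Proof of Theorem 3.3

(i) Let $n'=\min\{n,\max(n_0,\lceil2/\Delta_*\rceil)\}$, with $n_0$ from Theorem 3.1 for $\Delta_0=1$. Consider $n'$ curves, each with $m\lceil n/n'\rceil$ measurements. Distribute the measurements of each curve among $\lfloor n/n'\rfloor$ or $\lceil n/n'\rceil$ identical copies, discarding any surplus. This produces $n$ curves with $m$ measurements each.

Replication preserves the model, so an honest set for the $n$ curves is honest for the $n'$ curves. Since $C_0$ has finite rank, Theorem 3.1 gives a squared diameter $\gtrsim(n')^{-1/2}\gtrsim\Delta_*^{1/2}$, with probability greater than $\beta$, at some parameter for which the $n'$ curves are independent. The corresponding $n\times n$ matrix satisfies $\Delta(R)\le\lceil n/n'\rceil/n\le\Delta_*$.

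(ii) Let $X_i=\eta Z_0+W_i$, in the notation of Section 4.1. These curves follow the model with mean zero, kernel $(1+\eta^2)C_0$ and constant correlation $\eta^2/(1+\eta^2)$. Given $Z_0$, they are independent, with mean $\eta Z_0$ and kernel $C_0$.

For small fixed $\eta$, the first parameter is admissible, and the second is admissible with probability close to one. The two kernels, and their $\nu$-th eigenvalues, differ by fixed amounts. The two means differ by at least a small constant with probability close to one. The coverage argument in the proof of Theorem 3.1 now gives the claim. ∎

## References

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.* 14, 187–214.

Bosq, D. (2000). *Linear Processes in Function Spaces.* Springer.

Cai, L., Li, W. and Hu, Q. (2026). Inference theory for functional covariance structure across sampling regimes. arXiv:2611.41049.

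Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 233–248.

Chen, X. and Liu, W. (2018). Testing independence with high-dimensional correlated samples. *Ann. Statist.* 46, 866–894.

Efron, B. (2009). Are a set of microarrays independent of each other? *Ann. Appl. Statist.* 3, 922–942.

Efron, B. (2010). Correlated $z$-values and the accuracy of large-scale statistical estimates. *J. Amer. Statist. Assoc.* 105, 1042–1055.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 265–289.

Hall, P., Müller, H.-G. and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. *Ann. Statist.* 34, 1493–1517.

Hu, Q. and Dette, H. (2026). Covariance estimation in spatial functional data: from sparse to dense sampling. arXiv:2612.41558.

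Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* 17, 1001–1008.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25, 2547–2554.

Mardia, K. V. (1970). Measures of multivariate skewness and kurtosis with applications. *Biometrika* 57, 519–530.

Móri, T. F., Rohatgi, V. K. and Székely, G. J. (1993). On multivariate skewness and kurtosis. *Theory Probab. Appl.* 38, 547–551.

Paul, D. and Peng, J. (2008). Principal components analysis for sparsely observed correlated functional data using a kernel smoothing approach. arXiv:0807.1106.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34, 229–253.

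Rubín, T. and Panaretos, V. M. (2020). Sparsely observed functional time series: estimation and prediction. *Electron. J. Statist.* 14, 1137–1210.

Tiku, M. L. (1965). Laguerre series forms of non-central $\chi^2$ and $F$ distributions. *Biometrika* 52, 415–427.

Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.
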